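\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PX}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{On the Approximation Theorem for Continuous-Time Colored Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a continuous-time white Gaussian channel with Lipschitz feedback or memory, the approximation theorem of Liu and Han states that the mutual information of the Euler--Maruyama discretization converges to that of the channel. They left open whether this extends to other Gaussian noises. Fix $\gamma\in[0,1]$, and consider Lipschitz encoders, with an input and an integrated Gaussian noise that are $\gamma$-H\"older in a mean-square sense. We prove the approximation theorem under one further condition on the noise: a bounded sequence of $\gamma$-H\"older signals that tends to zero uniformly must tend to zero in Cameron--Martin energy. For stationary noise the condition is exact, in that it holds on all finite horizons if and only if the theorem holds on all finite horizons, for all such encoders and inputs and all grids with vanishing stepsize. For white noise we recover the original theorem, with only a second moment required of the input.

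When the noise has a spectral density $f$ that is comparable to a monotone function at high frequencies, and $1/f$ is locally integrable, the condition becomes an explicit test. If such a noise has finite power, the theorem holds for all Lipschitz feedback channels with a square-integrable message if and only if $\lambda^2f(\lambda)\to\infty$. If $f(\lambda)\asymp|\lambda|^{-\alpha}$ at infinity with $\alpha>-1$, it holds for these channels if and only if $\alpha<2$. Thus it is true for every fractional Gaussian noise and false for Ornstein--Uhlenbeck noise, where a channel that carries almost nothing can have discretizations that carry almost one bit.
\end{abstract}

\section{Introduction}\label{intro}

The study of continuous-time Gaussian channels began with Shannon~\cite{Shannon}, who reduced them to discrete-time channels by sampling band-limited signals. That reduction does not respect causality, and channels with feedback or memory are therefore usually written in integrated form~\cite{Ihara}:
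\begin{equation}\label{channel}
Y(t)=\int_0^t g(s,W_0^s,Y_0^s)\,ds+Z(t),\qquad t\in[0,T].
\end{equation}
Here $Z$ is a centered Gaussian process with continuous paths and $Z(0)=0$, the input $W$ is a continuous process independent of $Z$, and $y_0^s$ denotes the stopped path $r\mapsto y(r\wedge s)$. We call $g$ the \emph{encoder}. If $W$ is a message $M$, constant in time, then (\ref{channel}) is a \emph{feedback channel}; a time-varying $W$ gives a channel with memory. The noise is white when $Z$ is a standard Brownian motion $B$.

For white noise, Liu and Han~\cite{LH} (see also~\cite{LH2}) connected (\ref{channel}) with discrete time in two ways. Their \emph{sampling theorem} says that finely spaced samples of $Y$ retain almost all of $I(W;Y)$. Their \emph{approximation theorem} concerns the output $Y^{(n)}$ of the Euler--Maruyama scheme, which is itself a discrete-time Gaussian channel with feedback. It says that
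\begin{equation}\label{conclusion}
\lim_{n\to\infty}I(W;Y^{(n)})=I(W;Y)
\end{equation}
if $g$ is Lipschitz and $W$ has exponential moments and H\"older-$1/2$ regularity. In their concluding section they ask whether the assumptions can be relaxed, and whether the theorems extend to general Gaussian channels, starting with stationary noise.

Later work has sharpened the sampling theorem. Han and Shamai~\cite{HS} bounded its rate of convergence for white noise, obtaining $O(\delta^{1/2-\eps})$ for Lipschitz feedback and stepsize $\delta$. They also observed that the qualitative sampling theorem follows from classical general arguments, while the approximation theorem does not appear to. For colored noise, Su, Han and Shamai~\cite{SHS} computed the feedback capacity of the ARMA$(1,1)$ channel with the help of a discretization of Gaussian additive feedback schemes; that noise is equivalent in law to white noise. We know of no approximation theorem for nonlinear encoders and general Gaussian noise.

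The difficulty is that $Y^{(n)}$ is not a function of $Y$. The discretization error is an extra signal, which is small in amplitude but may oscillate rapidly. If the noise is weak at high frequencies, this signal can be detected, and it may reveal a message that the true channel hides. This paper determines when that can happen. Our contributions are as follows.

In Section~\ref{sampling} we record the sampling theorem for arbitrary noise, which is elementary. In Section~\ref{approximation} we introduce a Condition~(E$_\gamma$) on the noise. For Lipschitz encoders, and for inputs and noises of mean-square H\"older order $\gamma\in[0,1]$, Theorem~\ref{sufficiency} shows that (E$_\gamma$) on $[0,T]$ implies (\ref{conclusion}). Theorem~\ref{necessity} shows that if (E$_\gamma$) fails on some $[a,T]$ with $a>0$, then (\ref{conclusion}) can fail by almost one bit for a binary input. Neither theorem needs stationarity or a spectral density. For noise with stationary increments they combine, over all horizons, into a necessary and sufficient condition (Theorem~\ref{iff}).

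In Section~\ref{stationary} we evaluate the condition when the spectral density $f$ is essentially monotone at infinity and $1/f$ is locally integrable. For such an $f$ that is bounded, the approximation theorem holds under the hypotheses of~\cite{LH} on $g$ and $W$ if and only if $\int_1^\infty d\lambda/(\lambda^2f(\lambda))<\infty$. For such an $f$ that is integrable, it holds for Lipschitz feedback channels with square-integrable messages if and only if $\lambda^2f(\lambda)\to\infty$.

Several ingredients of the proofs are known. The identity between relative entropy and the energy of a causal drift underlies the formulas of Duncan~\cite{Duncan} and Kadota, Zakai and Ziv~\cite{KZZ}; see~\cite{Ihara,MZ,Ustunel} for extensions. It is also a familiar device to obtain continuity of an entropic quantity from lower semicontinuity and convergence of an energy; see, e.g.,~\cite{Shirokov}. To establish the convergence of the energy we use Ciesielski's description of H\"older spaces~\cite{Ciesielski} and the little Grothendieck inequality~\cite{Pisier,Rietz}. What is new is the criterion, its sufficiency for arbitrary grids, and the matching counterexamples.

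\section{Sampling Theorems}\label{sampling}

Throughout, $\|\cdot\|$ is the supremum norm, logarithms are natural, and $\mu_U$ is the law of $U$. We use two standard facts about relative entropy on a Polish space; see~\cite[Section 1.4]{DE}.
\begin{itemize}
\item[(F1)] If $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, then $D(\mu\|\nu)\le\liminf_nD(\mu_n\|\nu_n)$.
\item[(F2)] If $\Phi$ is $\mu$-integrable, then $\int\Phi\,d\mu\le D(\mu\|\nu)+\log\int e^{\Phi}d\nu$.
\end{itemize}

A \emph{grid sequence} is a sequence of partitions $\Delta_n=\{0=t_0<\cdots<t_N=T\}$ whose largest stepsize $\delta_n$ tends to $0$. The dependence of $t_i$ and $N$ on $n$ is suppressed. The grids need not be nested or evenly spaced. We write $Y(\Delta_n)=(Y(t_0),\dots,Y(t_N))$.

The following theorem is essentially classical~\cite{GY,HS}. We include it to show that sampling places no restriction on the noise.

\begin{thm}\label{sampling-thm}
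For any continuous processes $W,Y$ and any grid sequence, we have $I(W;Y(\Delta_n))\to I(W;Y)$.
\end{thm}

\begin{proof}
Data processing gives $I(W;Y(\Delta_n))\le I(W;Y)$. The linear interpolation of $Y(\Delta_n)$ converges uniformly to $Y$, so (F1) gives $\liminf_nI(W;Y(\Delta_n))\ge I(W;Y)$.
\end{proof}

\section{Approximation Theorems}\label{approximation}

Given $\Delta_n$, set $Y^{(n)}(0)=0$ and
\begin{equation}\label{scheme}
Y^{(n)}(t_{i+1})=Y^{(n)}(t_i)+\int_{t_i}^{t_{i+1}}g\big(\tau,\hat W_0^{t_i},Y_0^{(n),t_i}\big)\,ds+Z(t_{i+1})-Z(t_i),
\end{equation}
and interpolate $Y^{(n)}$ linearly between grid points. Here $\tau$ is either $s$ or $t_i$, and $\hat W$ is either $W$ or the linear interpolation of $W(\Delta_n)$. These are the four schemes of Theorems 3.1, 3.2, 3.4 and 3.5 of~\cite{LH}, and we treat them together. Note that $Y^{(n)}$ and $Y^{(n)}(\Delta_n)$ determine each other. When $\hat W$ is the interpolation, $Y^{(n)}$ depends on $W$ only through its samples, so that $I(W;Y^{(n)})=I(W(\Delta_n);Y^{(n)}(\Delta_n))$.

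Fix $\gamma\in[0,1]$, and write $\osc_{[s,t]}w=\sup_{u,v\in[s,t]}|w(u)-w(v)|$. We will use the following regularity conditions.
\begin{itemize}
\item[(L)] \textbf{Lipschitz encoder:} there is $L$ such that, on $[0,T]\times C[0,T]\times C[0,T]$,
$$|g(s,w,y)-g(t,w',y')|\le L(|s-t|+\|w-w'\|+\|y-y'\|).$$
\item[(W$_\gamma$)] \textbf{Regularity of the input:} $\E\|W\|^2<\infty$, and there is $K$ such that $\E[(\osc_{[s,t]}W)^2]\le K(t-s)^{2\gamma}$ for all $s<t$.
\item[(Z$_\gamma$)] \textbf{Regularity of the noise:} there is $K$ such that $\E[(Z(t)-Z(s))^2]\le K(t-s)^{2\gamma}$ for all $s<t$.
\end{itemize}
Condition (L) is Condition (d) of~\cite{LH}, and it implies their linear growth condition (e). Under (L), Picard iteration solves (\ref{channel}) uniquely, path by path, and $Y_0^t$ is a measurable function of $(W,Z_0^t)$. Their Condition (f) implies (W$_{1/2}$). Condition (W$_0$) is just $\E\|W\|^2<\infty$, and (Z$_0$) always holds. A square-integrable message satisfies (W$_1$).

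For an interval $J\subset[0,T]$ and a continuous function $\psi$ on $J$, define
\begin{equation}\label{energy}
\|\psi\|_{Z,J}=\sup\Big\{\Big|\int_J\varphi\psi\,dt\Big|:\ \varphi\text{ a step function on }J,\ \E\Big[\Big(\int_J\varphi\,dZ\Big)^2\Big]\le1\Big\}\in[0,\infty].
\end{equation}
We omit $J$ when $J=[0,T]$. We call $\|\psi\|_{Z,J}^2$ the \emph{energy} of $\psi$. It is the best signal-to-noise ratio at which $\psi$ can be detected on $J$, or equivalently the squared Cameron--Martin norm of the primitive of $\psi$. For white noise it equals $\int_J\psi^2dt$. Let $\Lip_\gamma(J)$ be the Banach space of continuous functions on $J$ with
$$\|\psi\|_\gamma=\|\psi\|+\sup_{s<t}\frac{|\psi(t)-\psi(s)|}{(t-s)^\gamma}<\infty.$$
The decisive condition is the following.
\begin{itemize}
\item[(E$_\gamma$)] \textbf{Energy condition on $J$:} if $\{\psi_k\}$ is bounded in $\Lip_\gamma(J)$ and $\|\psi_k\|\to0$, then $\|\psi_k\|_{Z,J}\to0$.
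\end{itemize}

The next lemma, proved in Appendix~\ref{app-lemmas}, gives a simpler form of this condition when $\gamma<1$.

\begin{lem}\label{finite}
Condition (E$_\gamma$) on $J$ implies that $\|\psi\|_{Z,J}\le C\|\psi\|_\gamma$ for some constant $C$. If $\gamma<1$, then (E$_\gamma$) holds on $J$ if and only if every $\psi\in\Lip_\gamma(J)$ has finite energy.
\end{lem}

We can now state the main result.

\begin{thm}\label{sufficiency}
Let $\gamma\in[0,1]$. Assume (L), (W$_\gamma$), (Z$_\gamma$), and (E$_\gamma$) on $[0,T]$. Then, for each of the four schemes and every grid sequence,
$$\lim_{n\to\infty}I(W;Y^{(n)})=I(W;Y)<\infty.$$
Moreover, if $V$ takes values in a Polish space and $(V,W)$ is independent of $Z$, then
$$\lim_{n\to\infty}I(V;Y^{(n)})=I(V;Y),\qquad\lim_{n\to\infty}I(W;Y^{(n)}|V)=I(W;Y|V).$$
\end{thm}

\begin{proof}
See Appendix~\ref{app-sufficiency}.
\end{proof}

\begin{rem}
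Suppose that $Z=B$, or that $Z$ is $B$ plus an independent continuous Gaussian process. Then $\|\psi\|_Z^2\le\int_0^T\psi^2dt$, so (E$_0$) holds. Hence (\ref{conclusion}) holds under (L) and $\E\|W\|^2<\infty$ alone. This contains the four approximation theorems of~\cite{LH}, without their exponential moments and without any modulus of continuity for $W$. The statements involving $V$ cover the partial and conditional informations that arise with several senders.
\end{rem}

The next theorem is a converse. It assumes nothing about $Z$ beyond the failure of the energy condition.

\begin{thm}\label{necessity}
Let $\gamma\in[0,1]$, and suppose that (E$_\gamma$) fails on $[a,T]$ for some $0<a<T$. Then for every $\eta>0$ there are an encoder satisfying (L), a function $\rho\in\Lip_\gamma[0,T]$ and a grid sequence with the following property. For the input $W=M+\rho$, with $M$ uniform on $\{0,1\}$, and for each of the four schemes,
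$$I(W;Y)\le\eta,\qquad I(W;Y^{(n)})\ge\log2-\eta\quad\text{for all }n.$$
If $\gamma=1$, one can take $\rho=0$, so that the channel is a feedback channel.
\end{thm}

\begin{proof}
See Appendix~\ref{app-necessity}. The encoder inspects the early part of the output for a linear segment. It finds one in the discretized channel and, with high probability, none in the true channel. When it finds one, it sends $M$ by a signal of small amplitude and large energy.
\end{proof}

Fix any one of the four schemes. We say that $Z$ has the \emph{approximation property of order $\gamma$} on $[0,T]$ if (\ref{conclusion}) holds for all $g$ satisfying (L), all $W$ satisfying (W$_\gamma$) and all grid sequences.

\begin{thm}\label{iff}
Let $\{Z(t):t\ge0\}$ have stationary increments and satisfy (Z$_\gamma$) on bounded intervals. The following are equivalent:
\begin{enumerate}
\item[1)] $Z$ has the approximation property of order $\gamma$ on $[0,T]$ for every $T>0$;
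\item[2)] Condition (E$_\gamma$) holds on $[0,T]$ for every $T>0$.
\end{enumerate}
For $\gamma=1$, the equivalence remains true if 1) is restricted to feedback channels.
\end{thm}

\begin{proof}
Theorem~\ref{sufficiency} shows that 2) implies 1). If (E$_\gamma$) fails on $[0,T_0]$, then by stationarity it fails on $[T-T_0,T]$ for every $T>T_0$, and Theorem~\ref{necessity} applies.
\end{proof}

\section{Continuous-Time Stationary Gaussian Channels}\label{stationary}

In this section the noise has a spectral density $f$. That is, $f\ge0$ is even, $\int f(\lambda)(1+\lambda^2)^{-1}d\lambda<\infty$, and for all step functions $\varphi$,
\begin{equation}\label{spectral}
\E\Big[\Big(\int\varphi\,dZ\Big)^2\Big]=\frac1{2\pi}\int_\R|\hat\varphi(\lambda)|^2f(\lambda)\,d\lambda,\qquad\hat\varphi(\lambda)=\int\varphi(t)e^{-i\lambda t}dt.
\end{equation}
White noise has $f=1$. We impose the following condition.
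\begin{itemize}
\item[(R)] The function $1/f$ is locally integrable, and for all large $\lambda$, $f(\lambda)$ lies between two fixed positive multiples of a monotone function $f_0(\lambda)$.
\end{itemize}

\begin{thm}\label{test}
Assume (R). On any interval, (E$_\gamma$) holds if and only if
\begin{equation}\label{S}
\begin{cases}
\liminf_{\lambda\to\infty}f(\lambda)>0,&\text{for }\gamma=0,\\[2pt]
\displaystyle\int_1^\infty\frac{d\lambda}{\lambda^{1+2\gamma}f(\lambda)}<\infty,&\text{for }0<\gamma<1,\\[8pt]
\lim_{\lambda\to\infty}\lambda^2f(\lambda)=\infty,&\text{for }\gamma=1.
\end{cases}
\end{equation}
Consequently, if (Z$_\gamma$) also holds, then for each $T>0$ the noise has the approximation property of order $\gamma$ on $[0,T]$ if and only if (\ref{S}) holds.
\end{thm}

\begin{proof}
The first statement is proved in Appendix~\ref{app-test}. The second follows from it by Theorems~\ref{sufficiency} and~\ref{necessity}.
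\end{proof}

\begin{cor}\label{cor}
Assume (R), and fix $T>0$ and one of the four schemes. Messages are taken to be square-integrable.
\begin{enumerate}
\item[1)] Let $f$ be bounded. Then (\ref{conclusion}) holds for all $g,W$ satisfying Conditions (d)--(f) of~\cite{LH} and all grid sequences if and only if $\int_1^\infty d\lambda/(\lambda^2f(\lambda))<\infty$.
\item[2)] Let $f$ be integrable. Then (\ref{conclusion}) holds for all feedback channels satisfying (L) and all grid sequences if and only if $\lambda^2f(\lambda)\to\infty$.
\item[3)] Let $f(\lambda)\asymp|\lambda|^{-\alpha}$ at infinity, with $\alpha>-1$. Then the approximation property of order $\gamma$ holds if and only if $\alpha\le0$ or $\alpha<2\gamma$. Moreover, (\ref{conclusion}) holds for all feedback channels satisfying (L) and all grid sequences if and only if $\alpha<2$.
\end{enumerate}
\end{cor}

\begin{proof}
By (\ref{spectral}),
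$$\E[(Z(t+h)-Z(t))^2]=\frac2\pi\int_\R\frac{\sin^2(\lambda h/2)}{\lambda^2}f(\lambda)\,d\lambda.$$
So a bounded $f$ gives (Z$_{1/2}$), and an integrable $f$ gives (Z$_1$). The input of Theorem~\ref{necessity} satisfies Condition (f) of~\cite{LH} when $\gamma=1/2$, and it is a message when $\gamma=1$. This proves 1) and 2).

In 3), the bound $\sin^2x\le|x|^{2\gamma'}$ gives (Z$_{\gamma'}$) for every $\gamma'\in[0,1]$ with $2\gamma'<1+\alpha$. If $\alpha\le0$, take $\gamma'=0$. If $0<\alpha<2\gamma$, choose $\gamma'$ with $\alpha<2\gamma'<\min(2\gamma,1+\alpha)$. In both cases (\ref{S}) holds for $\gamma'$ and (W$_\gamma$) implies (W$_{\gamma'}$), so Theorem~\ref{sufficiency} applies. For all other $\alpha$, (\ref{S}) fails for $\gamma$ and Theorem~\ref{necessity} applies. The last assertion is the case $\gamma=1$.
\end{proof}

\begin{rem}
Fractional Brownian motion with Hurst index $H\in(0,1)$ has $\alpha=2H-1$. The approximation theorem therefore holds for it under (L) and (W$_{1/2}$), and in particular for Lipschitz feedback channels. Ornstein--Uhlenbeck noise, with $f(\lambda)=1/(1+\lambda^2)$, lies exactly at the threshold $\alpha=2$, and the theorem fails for it. Every Lipschitz signal has finite energy for this noise, by (\ref{fourier}) below. Hence the equivalence in Lemma~\ref{finite} does not extend to $\gamma=1$.
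\end{rem}

The grids in Theorem~\ref{necessity} are not evenly spaced. The following channel with memory shows that even spacing does not restore the theorem.

\begin{example}\label{even}
Let $f(\lambda)\le K/\lambda^2$ for all $\lambda$, let $T=1$, and use (\ref{scheme}) with $\tau=s$. Take a nonzero Lipschitz function $q\ge0$ supported in $[1/2,1]$, and put
$$F(s,u)=\sum_{j\ge1}2^{-j}q(2^ju)\cos(2^j\pi s),\qquad g(s,w,y)=A\,\kappa(w(0))\,F\big(s,s-w(1)+w(0)\big),$$
where $A>0$ and $\kappa(x)=\min(\max(x,0),1)$. For each $u$ at most one term of the sum is nonzero, so $F$ is bounded and Lipschitz, and (L) holds. Let $W(t)=M+t$ with $M$ uniform on $\{0,1\}$. Since $F(s,0)=0$, we have $Y=Z$, and so $I(W;Y)=0$.

Now use the evenly spaced grid with stepsize $\delta=2^{-k}$, $k\ge1$. The drift contributes $AM\int_0^\delta F(i\delta+u,u)\,du$ to the $i$-th increment. The terms with $j<k$ vanish, and those with $j>k$ do not depend on $i$. The term $j=k$ contributes $AM(-1)^ic\delta^2$, where $c=\int q(v)\cos(\pi v)\,dv\ne0$. Hence the alternating sum of the output increments equals
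$$AMc\,\delta+\int\varphi\,dZ,$$
where $\varphi=(-1)^i$ on the $i$-th cell. The primitive of $\varphi$ vanishes outside $[0,1]$ and is bounded by $\delta$. By (\ref{spectral}) and Plancherel's theorem, $\int\varphi\,dZ$ has variance at most $K\delta^2$. Thus $M$ can be decoded with error probability at most $\PX(N(0,1)>A|c|/(2\sqrt K))$, for every $k$. For large $A$, the mutual information on all of these grids is arbitrarily close to $\log2$.
\end{example}

\section{Conclusions and Future Work}

The sampling theorem holds for every continuous noise, but the approximation theorem does not. For Lipschitz encoders, and for inputs and stationary noise of mean-square H\"older order $\gamma$, its validity on all horizons is equivalent to Condition (E$_\gamma$) on all horizons. Three questions remain open.

1) For nonstationary noise, Theorem~\ref{sufficiency} uses (E$_\gamma$) on $[0,T]$, while Theorem~\ref{necessity} shows only that it is necessary on each $[a,T]$ with $a>0$. We have not determined what is needed at time $0$.

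2) Our proof gives no rate of convergence. It would be interesting to know how the rate deteriorates as $\alpha$ approaches $2$.

3) Beyond the threshold, the theorem may still hold for smoother encoders on regular grids, or for a higher-order causal scheme.

\section*{Appendices}
\appendix

\section{Proof of Lemma~\ref{finite} and a Stochastic Version}\label{app-lemmas}

We take $J=[0,T]$; other intervals are handled by translation. The letter $C$ denotes constants that may change from line to line. We begin with three preliminary facts.

\textbf{The energy norm.} As a supremum of absolute values of continuous linear functionals, $\|\cdot\|_Z$ satisfies the triangle inequality and is lower semicontinuous under uniform convergence. Let $\mathcal G$ be the closed linear span of $\{Z(t)\}$ in $L^2(\PX)$. By the Riesz theorem, each $\psi$ of finite energy has a unique $\xi_\psi\in\mathcal G$ such that
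\begin{equation}\label{riesz}
\E\Big[\xi_\psi\int\varphi\,dZ\Big]=\int\varphi\psi\,dt\quad\text{for all step functions }\varphi,
\end{equation}
and $\|\psi\|_Z^2=\E[\xi_\psi^2]$. So $\|\cdot\|_Z$ comes from the inner product $\langle\psi,\psi'\rangle_Z=\E[\xi_\psi\xi_{\psi'}]$.

\textbf{Interpolation.} Let $\psi$ be piecewise linear with values in a normed space, and suppose that $|\psi(t)-\psi(s)|\le K|t-s|^\gamma$ whenever $s,t$ are nodes. Then the same bound holds for all $s,t$ with $3K$ in place of $K$. Indeed, inside a cell it follows from linearity, and across cells one passes through the two outermost nodes between $s$ and $t$.

\textbf{Bases.} Let $0<\gamma\le1$, and let $Q_N$ denote linear interpolation on $2^N$ equal cells. We can write $Q_N\psi=\sum_jc_j(\psi)b_j$ so that, with $C$ independent of $N$:
\begin{itemize}
\item[(i)] $\|\sum_js_jb_j\|_\gamma\le C$ whenever all $|s_j|\le1$;
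\item[(ii)] each $c_j(\psi)$ is either $\psi(0)$ or a sum of at most two terms $c\,(\psi(t)-\psi(s))/|t-s|^\gamma$ with $|c|\le C$.
\end{itemize}
For $\gamma=1$, take the constant $1$ and the primitives of the indicators of the cells. For $\gamma<1$, take the Faber--Schauder system~\cite{Ciesielski}: the functions $1$ and $t/T$, and the tents of height $2^{-k\gamma}$ on the dyadic cells of level $k<N$. In this case the $b_j$ and $c_j$ do not depend on $N$. Property (i) holds because the tents of level $k$ contribute at most $C\min(2^{-k\gamma},2^{k(1-\gamma)}|t-s|)$ to an increment, and these bounds sum to at most $C|t-s|^\gamma$.

We write
$$\eps_m=\sup\{\|\psi-Q_m\psi\|_Z:\|\psi\|_\gamma\le1\}.$$
If all Lipschitz functions have finite energy, then expanding in hat functions gives $\|Q_m\psi\|_Z\le C_m\|\psi\|$ with $C_m<\infty$.

\begin{proof}[Proof of Lemma~\ref{finite}]
If no bound $\|\psi\|_Z\le C\|\psi\|_\gamma$ holds, there are $\psi_k$ with $\|\psi_k\|_\gamma\le1/k$ and $\|\psi_k\|_Z\ge1$, so (E$_\gamma$) fails. This proves the first statement and the ``only if'' part of the second.

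Conversely, let $\gamma<1$, and suppose that all of $\Lip_\gamma$ has finite energy. The uniform boundedness principle gives $\|\psi\|_Z\le C\|\psi\|_\gamma$, which settles the case $\gamma=0$. For $0<\gamma<1$ we claim that $\eps_m\to0$. Otherwise, by lower semicontinuity, there is $c>0$ such that for arbitrarily large $m$ we can find $N>m$ and $\|\psi\|_\gamma\le1$ with $\|Q_N\psi-Q_m\psi\|_Z>c$. Choose such differences $u_1,u_2,\dots$ involving disjoint sets of levels. By (i) and (ii), all sums $\sum_{i\le r}\pm u_i$ are bounded in $\Lip_\gamma$, and hence in $\|\cdot\|_Z$. But the average of their energies over the signs is $\sum_{i\le r}\|u_i\|_Z^2>rc^2$, a contradiction. Now $\|\psi\|_Z\le\eps_m\|\psi\|_\gamma+C_m\|\psi\|$ implies (E$_\gamma$).
\end{proof}

Condition (E$_\gamma$) concerns deterministic functions, whereas our signals are H\"older only in mean square. The next lemma bridges this difference without loss in the exponent.

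\begin{lem}\label{random}
Assume (E$_\gamma$) on $[0,T]$. Let $\psi_n$ be continuous random functions such that $\E\|\psi_n\|^2\to0$ and $\E[(\psi_n(t)-\psi_n(s))^2]\le K|t-s|^{2\gamma}$ for all $n,s,t$. Then $\E\|\psi_n\|_Z^2\to0$.
\end{lem}

\begin{proof}
For $\gamma=0$ this follows from Lemma~\ref{finite}, so let $\gamma>0$. For $\|\psi\|_\gamma\le1$, the functions $\psi-Q_m\psi$ are bounded in $\Lip_\gamma$ and have supremum norm at most $C2^{-m\gamma}$. Hence (E$_\gamma$) gives $\eps_m\to0$.

We use the little Grothendieck inequality: if $G$ is a positive semidefinite matrix and $c$ is a random vector with $\E[c_j^2]\le1$ for all $j$, then
\begin{equation}\label{groth}
\E[c^{\mathsf T}Gc]\le\frac\pi2\max_{\sigma_j=\pm1}\sigma^{\mathsf T}G\sigma.
\end{equation}
We recall the short proof from~\cite{Rietz}. Let $\zeta$ be centered Gaussian with covariance $\E[cc^{\mathsf T}]+\operatorname{diag}(1-\E[c_j^2])$, and let $\sigma_j=\operatorname{sgn}\zeta_j$. Each $\sigma_j-\sqrt{2/\pi}\,\zeta_j$ is uncorrelated with every $\zeta_k$. Therefore $\E[\sigma^{\mathsf T}G\sigma]\ge\frac2\pi\E[\zeta^{\mathsf T}G\zeta]\ge\frac2\pi\E[c^{\mathsf T}Gc]$.

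For $N>m$ we have $Q_N\psi_n-Q_m\psi_n=\sum_jc_j(\psi_n)(b_j-Q_mb_j)$. Let $G$ be the Gram matrix of the functions $b_j-Q_mb_j$ for $\langle\cdot,\cdot\rangle_Z$. By (i), $\sigma^{\mathsf T}G\sigma\le C\eps_m^2$ for all signs $\sigma$. By (ii), $\E[c_j(\psi_n)^2]\le C$ for all large $n$, uniformly in $j$ and $N$. So (\ref{groth}) gives $\E\|Q_N\psi_n-Q_m\psi_n\|_Z^2\le C\eps_m^2$. Letting $N\to\infty$ and using lower semicontinuity and Fatou's lemma, we obtain
$$\E\|\psi_n\|_Z^2\le C\eps_m^2+2C_m^2\,\E\|\psi_n\|^2.$$
Now let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{sufficiency}}\label{app-sufficiency}

Write $U=(V,W)$ and $X(t)=g(t,W_0^t,Y_0^t)$, and let $Z^{(n)}$ be the linear interpolation of $Z(\Delta_n)$. The first assertion is the case of constant $V$. The proof has four steps.

\textbf{Step 1.} We first construct a continuous signal $X_n$ that reproduces the scheme on the grid, and show that it converges to $X$ in energy.

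By Fernique's theorem, $R=1+\|W\|+\|Z\|$ is square-integrable. We also have
\begin{equation}\label{oscZ}
\E[(\osc_{[s,t]}Z)^2]\le C(t-s)^{2\gamma}.
\end{equation}
For $\gamma=0$ this is immediate. For $\gamma>0$, the largest of the $2^k$ dyadic increments of level $k$ in $[s,t]$ has $L^2$ norm at most $C\sqrt{k+1}\,(2^{-k}(t-s))^\gamma$, by (Z$_\gamma$) and the Gaussian maximal inequality. Summing over $k$ gives (\ref{oscZ}).

Let $x_i$ be the average over $[t_i,t_{i+1}]$ of the integrand in (\ref{scheme}), and let $v_i=g(t_i,\hat W_0^{t_i},Y_0^{(n),t_i})$. Then $|x_i-v_i|\le L(t_{i+1}-t_i)$. By (L) and the continuous and discrete Gronwall inequalities, all of $\|Y\|$, $\|Y^{(n)}\|$, $\|X\|$ and $|x_i|$ are at most $CR$. Put
$$\beta_n=R\delta_n+\sup_{|t-s|\le\delta_n}\big(|W(t)-W(s)|+|Z(t)-Z(s)|\big).$$
Then $\beta_n\le CR$ and $\beta_n\to0$ pathwise, so $\E[\beta_n^2]\to0$. Let $e_i=\max_{j\le i}|Y^{(n)}(t_j)-Y(t_j)|$. For $s\in[t_i,t_{i+1}]$ we have
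$$\|Y_0^{(n),t_i}-Y_0^s\|\le e_i+C\beta_n,\qquad\|\hat W_0^{t_i}-W_0^s\|\le C\beta_n,$$
and so $|x_i-X(s)|\le Le_i+C\beta_n$. It follows that $e_{i+1}\le e_i+(Le_i+C\beta_n)(t_{i+1}-t_i)$, whence $e_N\le C\beta_n$. Therefore
\begin{equation}\label{close}
\|Y^{(n)}-Y\|\le C\beta_n,\qquad|x_i-X(s)|+|v_i-X(s)|+|v_{i+1}-X(s)|\le C\beta_n\quad(s\in[t_i,t_{i+1}]).
\end{equation}
Condition (L) also gives
$$|X(t)-X(s)|\le C\big(R(t-s)+\osc_{[s,t]}W+\osc_{[s,t]}Z\big),$$
and the same bound for $|v_j-v_i|$ with $[s,t]=[t_i,t_j]$. By (W$_\gamma$) and (\ref{oscZ}),
\begin{equation}\label{holder}
\E[(X(t)-X(s))^2]\le C|t-s|^{2\gamma},\qquad\E[(v_j-v_i)^2]\le C|t_j-t_i|^{2\gamma}.
\end{equation}
Applying Lemma~\ref{random} to $X/k$, $k\to\infty$, we see that $\E\|X\|_Z^2<\infty$.

Let $X_n$ be the piecewise linear function with value $v_i$ at $t_i$ and value $2x_i-(v_i+v_{i+1})/2$ at the midpoint of $[t_i,t_{i+1}]$. Its average over that cell is $x_i$, so
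\begin{equation}\label{reproduce}
Y^{(n)}(t_i)=\int_0^{t_i}X_n(s)\,ds+Z(t_i).
\end{equation}
(The function $X_n$ need not be causal; it is used only to bound an energy.) By (\ref{close}), $\|X_n-X\|\le C\beta_n$. The midpoint value differs from $v_i$ and from $v_{i+1}$ by at most $C(t_{i+1}-t_i)^\gamma$ in $L^2(\PX)$. Together with (\ref{holder}) and the interpolation fact in Appendix~\ref{app-lemmas}, this gives $\E[(X_n(t)-X_n(s))^2]\le C|t-s|^{2\gamma}$, with $C$ independent of the grid. Lemma~\ref{random} now yields
\begin{equation}\label{energy-conv}
\E\|X_n-X\|_Z^2\to0.
\end{equation}

\textbf{Step 2.} We next show that
\begin{equation}\label{upper}
\limsup_{n\to\infty}D(\mu_{U,Y^{(n)}}\|\mu_U\times\mu_{Z^{(n)}})\le\tfrac12\E\|X\|_Z^2.
\end{equation}
The covariance matrix $\Sigma$ of $(Z(t_1),\dots,Z(t_N))$ is nonsingular. Otherwise $\int\varphi\,dZ=0$ for a nonzero step function $\varphi$, and any Lipschitz $\psi$ with $\int\varphi\psi\,dt\ne0$ would have infinite energy. Write $\Sigma=\Gamma\Gamma^{\mathsf T}$ with $\Gamma$ lower triangular.

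Put $S_i=Y^{(n)}(t_i)-Z(t_i)$. By (\ref{scheme}), $S_i$ is a function of $W$ and of the outputs at $t_1,\dots,t_{i-1}$. Multiply the output vector by $\Gamma^{-1}$. Given $U$ and the earlier coordinates, the $i$-th coordinate of the result is Gaussian with mean $(\Gamma^{-1}S)_i$ and variance $1$. Under the reference measure these coordinates are independent standard Gaussians. By the chain rule, the relative entropy in (\ref{upper}) equals $\frac12\E[S^{\mathsf T}\Sigma^{-1}S]$. By (\ref{reproduce}) and (\ref{energy}),
$$S^{\mathsf T}\Sigma^{-1}S=\sup\{(c^{\mathsf T}S)^2:c^{\mathsf T}\Sigma c\le1\}\le\|X_n\|_Z^2.$$
So (\ref{upper}) follows from (\ref{energy-conv}).

\textbf{Step 3.} We now prove the matching bound for the continuous-time channel:
\begin{equation}\label{lower}
D(\mu_{U,Y}\|\mu_U\times\mu_Z)\ge\tfrac12\E\|X\|_Z^2.
\end{equation}
Fix $m$, let $s_j=jT/m$ for $0\le j\le m$, and set $s_{-1}=0$. Let $\Lambda_j$ be the hat function of this grid at $s_j$, and let $\xi_j=\xi_{\Lambda_j}$. Since $\Lambda_j$ is zero before time $s_{j-1}$, (\ref{riesz}) shows that $\xi_j$ is orthogonal to $Z(t)$ for $t\le s_{j-1}$. Hence $\xi_j$ is independent of $(U,Z_0^{s_{j-1}})$.

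Choose step functions $\varphi_{j,r}$ such that $\int\varphi_{j,r}\,dZ\to\xi_j$ in $L^2$ and almost surely as $r\to\infty$. For $y\in C[0,T]$, let $\ell_j(y)=\lim_r\int\varphi_{j,r}\,dy$ if the limit exists, and let $\ell_j(y)=0$ otherwise. By (\ref{riesz}), $\int\varphi_{j,r}\psi\,dt\to\langle\Lambda_j,\psi\rangle_Z$ for every $\psi$ of finite energy. Since $X$ has finite energy almost surely, we have almost surely
\begin{equation}\label{ell}
\ell_j(Z)=\xi_j,\qquad\ell_j(Y)=\xi_j+\langle\Lambda_j,X\rangle_Z.
\end{equation}
Define
$$F_j(w,y)=g(s_{j-1},w_0^{s_{j-1}},y_0^{s_{j-1}}),\qquad\Phi(w,y)=\sum_{j=0}^mF_j(w,y)\ell_j(y)-\frac12\Big\|\sum_{j=0}^mF_j(w,y)\Lambda_j\Big\|_Z^2.$$

We claim that $\E[e^{\Phi(W,Z)}]=1$. Let $\mathcal G_i$ be the closed span of $\{Z(t):t\le s_i\}$, and let $\mathcal F_i=\sigma(W,Z_0^{s_i})$. For $1\le i\le m$, let $\xi_{j,i}$ be the projection of $\xi_j$ on $\mathcal G_i\ominus\mathcal G_{i-1}$. It is $\mathcal F_i$-measurable and vanishes for $i<j$, and the vector $(\xi_{j,i})_j$ is independent of $\mathcal F_{i-1}$. Therefore
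$$\sum_jF_j(W,Z)\xi_j=\sum_{i=1}^m\zeta_i,\qquad\zeta_i=\sum_{j\le i}F_j(W,Z)\xi_{j,i}.$$
For $j\le i$, the coefficient $F_j(W,Z)$ is $\mathcal F_{i-1}$-measurable. So $\zeta_i$ is $\mathcal F_i$-measurable and, given $\mathcal F_{i-1}$, centered Gaussian. By orthogonality, the conditional variances of the $\zeta_i$ sum to $\|\sum_jF_j(W,Z)\Lambda_j\|_Z^2$. The claim follows by successive conditioning.

Next, $F_j(W,Y)=X(s_{j-1})$ is square-integrable and is a function of $(W,Z_0^{s_{j-1}})$, so $\E[F_j(W,Y)\xi_j]=0$. Put $\tilde X_m=\sum_jX(s_{j-1})\Lambda_j$. By (\ref{ell}), $\Phi(W,Y)$ is integrable and
$$\E[\Phi(W,Y)]=\E\langle\tilde X_m,X\rangle_Z-\tfrac12\E\|\tilde X_m\|_Z^2=\tfrac12\E\|X\|_Z^2-\tfrac12\E\|X-\tilde X_m\|_Z^2.$$
By (F2) and the claim, this is a lower bound on the left side of (\ref{lower}). As $m\to\infty$, dominated convergence gives $\E\|X-\tilde X_m\|^2\to0$. By (\ref{holder}) and interpolation, $X-\tilde X_m$ also satisfies the increment bound of Lemma~\ref{random}, uniformly in $m$. Hence $\E\|X-\tilde X_m\|_Z^2\to0$, and (\ref{lower}) follows.

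\textbf{Step 4.} By the chain rule,
\begin{equation}\label{three}
D(\mu_{U,Y^{(n)}}\|\mu_U\times\mu_{Z^{(n)}})=I(W;Y^{(n)}|V)+I(V;Y^{(n)})+D(\mu_{Y^{(n)}}\|\mu_{Z^{(n)}}),
\end{equation}
and the same identity holds with $Y,Z$ in place of $Y^{(n)},Z^{(n)}$. Let $W'$ have the conditional law of $W$ given $V$, and let it be conditionally independent of $(W,Z)$ given $V$. Then
$$I(W;Y^{(n)}|V)=D(\mu_{V,W,Y^{(n)}}\|\mu_{V,W',Y^{(n)}}).$$
We have $Y^{(n)}\to Y$ and $Z^{(n)}\to Z$ uniformly, path by path. So by (F1), the lower limit of each of the three nonnegative terms in (\ref{three}) is at least its continuous-time counterpart. By (\ref{upper}) and (\ref{lower}), the upper limit of their sum is finite and is at most the sum of the counterparts. Hence all three counterparts are finite, and each term converges to its counterpart. \qed

\section{Proof of Theorem~\ref{necessity}}\label{app-necessity}

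Choose $p\in(0,1/4)$ so small that $p\log2\le\eta$ and $H_2(2p)\le\eta$, where $H_2$ is the binary entropy function. Choose $A>0$ with $\PX(N(0,1)>A/2)\le p$.

\textbf{Step 1.} We first produce signals of small amplitude and large energy. We claim that there are a constant $L_0$ and a function $\rho\in\Lip_\gamma[0,T]$ vanishing on $[0,a/2]$, with $\rho=0$ if $\gamma=1$, such that the following holds. For every $\eps\in(0,1]$ there is an $L_0$-Lipschitz function $\phi:[0,T]\times\R\to[-\eps,\eps]$ with
\begin{equation}\label{phi}
\phi(t,0)=0\ \text{ for }t\le a/2,\qquad\|\phi(\cdot,\rho(\cdot))\|_{Z,[a,T]}>A.
\end{equation}

Let $\gamma=1$. Since (E$_1$) fails, after passing to a subsequence and multiplying by a constant we have uniformly Lipschitz functions $\psi_k$ on $[a,T]$ with $\|\psi_k\|\to0$ and $\|\psi_k\|_{Z,[a,T]}>A$. Extend each of them by $0$ on $[0,a/2]$ and linearly on $[a/2,a]$. Then $\phi(t,u)=\psi_k(t)$ works for large $k$.

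Let $\gamma<1$. By Lemma~\ref{finite}, some $\rho\in\Lip_\gamma[a,T]$ has infinite energy on $[a,T]$. Extend it to $[0,T]$ in the same way. For $j\in\mathbb Z$, put $\chi_j(u)=\int_0^u\mathbf 1_{[j\eps,(j+1)\eps]}(v)\,dv$. Each $\chi_j$ is $1$-Lipschitz, is bounded by $\eps$ and vanishes at $0$. Moreover $\rho=\sum_j\chi_j\circ\rho$, with only finitely many nonzero terms. By the triangle inequality, some $\chi_j\circ\rho$ has infinite energy on $[a,T]$, and we take $\phi(t,u)=\chi_j(u)$.

\textbf{Step 2.} We construct the encoder. For $k\ge1$, let $r_k=2^{-k-1}a$ and $J_k=[r_k,2r_k]\subset[0,a/2]$, and put
$$\nabla_k(y)=y(r_k)-2y(3r_k/2)+y(2r_k).$$
Let $Y^*(t)=t^2/2+Z(t)$. The Gaussian variable $\nabla_k(Y^*)$ has mean $r_k^2/4\ne0$, so it has no atom at $0$, even if it is degenerate. Choose $d_k>0$ with $\PX(|\nabla_k(Y^*)|\le d_k)\le2^{-k}p$. Then the event
$$\Omega_0=\{|\nabla_k(Y^*)|>d_k\text{ for all }k\}$$
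depends only on $Z$ and has probability at least $1-p$. Define
$$\vartheta_k(y)=\max\big(0,1-|\nabla_k(y)|/d_k\big),\qquad\theta_k(y)=\vartheta_k(y)\prod_{j<k}(1-\vartheta_j(y)).$$
Then $\theta_k\ge0$ and $\sum_k\theta_k\le1$, and $\theta_k$ is Lipschitz with constant $L_k=4\sum_{j\le k}d_j^{-1}$. Let $\phi_k$ be the function from Step 1 for $\eps=\eps_k=2^{-k}/(1+L_k)$. With $\kappa(x)=\min(\max(x,0),1)$, set
$$g(t,w,y)=t+\kappa(w(0))\sum_{k\ge1}\theta_k(y)\,\phi_k\big(t,w(T)-w(0)\big).$$
The sum is bounded by $1$. It is Lipschitz in $y$ because $\sum_k\eps_kL_k\le1$, and it is Lipschitz in $(t,w)$ because $\sum_k\theta_k\le1$. So (L) holds. For $W=M+\rho$ and $w=W_0^s$, we have $\kappa(w(0))=M$ and $w(T)-w(0)=\rho(s)$. The variables $W$ and $M$ determine each other.

\textbf{Step 3.} We bound the information in the true channel. On $\Omega_0$ the path $Y^*$ solves (\ref{channel}). Indeed, for $s\le a/2$ all $\phi_k(s,\rho(s))$ vanish, and for $s\ge a/2$ all $\theta_k(Y_0^{*,s})$ vanish. By uniqueness, $Y=Y^*$ on $\Omega_0$. Since $M$ is independent of $Z$,
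$$I(W;Y)\le I(M;Y\,|\,\mathbf 1_{\Omega_0})\le p\log2\le\eta.$$

\textbf{Step 4.} We construct the grids. By (\ref{phi}), there is a step function $\varphi_n$ on $[a,T]$ with
$$\E\Big[\Big(\int\varphi_n\,dZ\Big)^2\Big]\le1,\qquad\int_a^T\varphi_n(s)\phi_n(s,\rho(s))\,ds>A.$$
Choose a grid $\Delta_n$ that contains $a$ and the jump points of $\varphi_n$, has $J_n$ as a single cell, and divides each $J_j$ with $j<n$ into an even number of equal cells. We require all cells other than $J_n$ to have length at most $h_n\le r_n$, where $h_n$ is fixed below. Then $\delta_n=r_n\to0$.

On $[0,a/2]$ the integrand in (\ref{scheme}) equals $\tau$. So at the grid points of that interval, $Y^{(n)}(t_i)=Y^*(t_i)$ if $\tau=s$, and $Y^{(n)}(t_i)=Y^*(t_i)-\frac12\sum_{l<i}(t_{l+1}-t_l)^2$ otherwise. For $j<n$, the two halves of $J_j$ contribute equally to the correction, so $\nabla_j(Y^{(n)})=\nabla_j(Y^*)$. On the other hand, $\nabla_n(Y^{(n)})=0$, because $Y^{(n)}$ is linear on $J_n$. Thus on $\Omega_0$, at all grid times $t_i\ge a$, we have $\theta_n=1$ and $\theta_j=0$ for $j\ne n$. The integrand in (\ref{scheme}) is then $\tau+M\phi_n(\tau,\rho(t_i))$. Hence on $\Omega_0$,
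$$\int\varphi_n\,dY^{(n)}=c_n+Mm_n+\int\varphi_n\,dZ,\qquad m_n=\sum_{t_i\ge a}\int_{t_i}^{t_{i+1}}\varphi_n(s)\phi_n(\tau,\rho(t_i))\,ds,$$
where $c_n$ and $m_n$ are deterministic. By uniform continuity, we can take $h_n$ so small that $m_n>A$ for all four schemes. Comparing $\int\varphi_n\,dY^{(n)}$ with $c_n+m_n/2$ decodes $M$ with error probability at most
$$\PX(\Omega_0^c)+\PX(N(0,1)>A/2)\le2p.$$
By Fano's inequality, $I(W;Y^{(n)})\ge\log2-H_2(2p)\ge\log2-\eta$. \qed

\section{Proof of Theorem~\ref{test}}\label{app-test}

By stationarity we may take the interval to be $[0,T]$. Since $f_0$ is monotone, for $0<\gamma<1$ the integral in (\ref{S}) is finite if and only if
\begin{equation}\label{series}
\sum_{j\ \mathrm{large}}\frac{2^{-2\gamma j}}{f_0(2^j)}<\infty.
\end{equation}

\textbf{Sufficiency of (\ref{S}).} Extend $\psi\in\Lip_\gamma[0,T]$ by constants and multiply by a fixed Lipschitz cutoff. This gives a function supported in $[-1,T+1]$, still denoted by $\psi$, whose supremum and H\"older norms grow by at most a constant factor. By (\ref{spectral}), Plancherel's theorem and the Cauchy--Schwarz inequality,
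\begin{equation}\label{fourier}
\|\psi\|_Z^2\le\frac1{2\pi}\int_\R\frac{|\hat\psi(\lambda)|^2}{f(\lambda)}\,d\lambda.
\end{equation}
The range $|\lambda|\le2^k$ contributes at most $C_k\|\psi\|^2$, because $1/f$ is locally integrable. For large $k$, we bound the contribution of $|\lambda|>2^k$ as follows.
\begin{itemize}
\item If $\gamma=0$, it is at most $C\|\psi\|^2$, by Plancherel's theorem.
\item If $\gamma=1$, it is at most $C\|\psi\|_1^2\sup_{\lambda>2^k}(\lambda^2f(\lambda))^{-1}$, by Plancherel's theorem for $\psi'$.
\item If $0<\gamma<1$, Plancherel's theorem for $\psi(\cdot+2^{-j})-\psi$ gives
$$\int_{2^j\le|\lambda|\le2^{j+1}}|\hat\psi|^2d\lambda\le C2^{-2\gamma j}\|\psi\|_\gamma^2.$$
So the contribution is at most $C\|\psi\|_\gamma^2\sum_{j\ge k}2^{-2\gamma j}/f_0(2^j)$.
\end{itemize}
In the last two cases the coefficient of $\|\psi\|_\gamma^2$ tends to $0$ as $k\to\infty$. So (E$_\gamma$) holds in all three cases.

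\textbf{Necessity of (\ref{S}).} If $f_0$ is nondecreasing, then (\ref{S}) holds automatically, so let $f_0$ be nonincreasing. Fix a nonzero smooth function $\chi$ with compact support in $(0,T)$, and put $u_\lambda(t)=\chi(t)\cos(\lambda t)$. For $|\omega|\le\lambda/2$ we have $|\hat u_\lambda(\omega)|\le C\lambda^{-3}$, while $\int_{|\omega|\le\lambda/2}f\,d\omega\le C\lambda^2$. Hence, for large $\lambda$,
$$\int_\R|\hat u_\lambda(\omega)|^2f(\omega)\,d\omega\le C\big(f_0(\lambda/2)+\lambda^{-4}\big).$$
Approximate $u_\lambda$ uniformly by step functions of uniformly bounded variation. Their Fourier transforms are bounded by a fixed multiple of $(1+|\omega|)^{-1}$, so dominated convergence applies in (\ref{spectral}). Using them as test functions in (\ref{energy}), and noting that $\int u_\lambda^2dt\to\frac12\int\chi^2dt$, we find $c>0$ such that for large $\lambda$,
\begin{equation}\label{wave}
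\|u_\lambda\|_Z^2\ge\frac{c}{f_0(\lambda/2)+\lambda^{-4}}.
\end{equation}

Now assume (E$_\gamma$). If $\gamma=0$, then $\|u_\lambda\|_Z$ is bounded by Lemma~\ref{finite}, and (\ref{wave}) gives $\liminf f_0>0$. If $\gamma=1$, the functions $u_\lambda/\lambda$ are bounded in $\Lip_1$ and tend to $0$ uniformly. Their energies therefore tend to $0$, and (\ref{wave}) gives $\lambda^2f_0(\lambda/2)\to\infty$.

If $0<\gamma<1$, the sums $\sum_{j=1}^N\pm2^{-\gamma j}u_{2^j}$ are bounded in $\Lip_\gamma$, by the estimate used for (i) in Appendix~\ref{app-lemmas}. By Lemma~\ref{finite} their energies are bounded. Averaging over the signs and using (\ref{wave}), we obtain
$$\sum_{j\ \mathrm{large}}\frac{2^{-2\gamma j}}{f_0(2^{j-1})+2^{-4j}}<\infty.$$
The terms tend to $0$, which forces $f_0(2^{j-1})\ge2^{-4j}$ for large $j$. Hence (\ref{series}) holds, and the proof is complete. \qed

\end{document}
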